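# CONIC REPRESENTABILITY OF KERNEL-BASED BARRIER FUNCTIONS IN SEMIDEFINITE PROGRAMMING: THE ROLE OF THE LINEAR TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel function $\psi$ defines a barrier function $\Psi$ on the strictly feasible pairs of a semidefinite program. We ask when $\Psi$ can be modelled exactly, on every such program, by semidefinite, exponential and power cones. For $C^1$ kernels we determine the closure of this class. It consists of the functions $\kappa t^2+\beta(t)$ with $\beta$ convex and nonincreasing and $|\beta'(t)+c/t|\le\ell$ for some $c\ge0$, where $-\ell$ is the slope of $\beta$ at infinity. The necessity proof uses a nonnegative polynomial that is not a sum of squares. In the other direction, we construct exact representations, in every matrix order, for a dense family of these kernels. Without a linear term, only the classical logarithmic kernel is representable, up to scaling. The barrier function of Bounibane, Guemmaz and Djeffal is convex on every feasible set, but has no representation on an explicit program of order 11.

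**Keywords:** semidefinite programming; kernel function; conic representation; exponential cone; sums of squares.

**2020 AMS Subject Classification:** 90C22, 90C51, 14P10.

## 1. Introduction

Consider a semidefinite optimization (SDO) problem and its dual,

$$(P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Let $\mathcal F$ be the set of feasible pairs $(X,S)$ with $X,S\succ0$. We assume throughout that it is nonempty. Kernel-based interior-point methods [2, 3] measure the distance to the $\mu$-center by

$$\Psi(X,S)=\sum_{i=1}^n\psi(v_i),$$

where $v_1^2,\dots,v_n^2$ are the eigenvalues of $XS/\mu$. After rescaling $b$ we may take $\mu=1$. We call any $C^1$ function $\psi:(0,\infty)\to\mathbb R$ a kernel, and we call it normalized if $\psi(1)=\psi'(1)=0$.

Bounibane, Guemmaz and Djeffal [1] proposed the kernel

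$$\psi(t)=(p+2)t^2-(p+3)t-\log t+t^{-p},\qquad p\ge2. \tag{1}$$

Its first three terms are familiar from conic modelling. The quadratic term gives the duality gap, which is affine on $\mathcal F$. The linear term gives the fidelity $\operatorname{tr}(X^{1/2}SX^{1/2})^{1/2}$, which is the value of a semidefinite program. The logarithm gives $\log\det X+\log\det S$, which can be modelled with exponential cones. It is natural to ask whether the fourth term has a conic model too and, if not, what could replace it.

A *standard cone* is a finite product of positive semidefinite cones and three-dimensional exponential and power cones. A set is *representable* if it is an affine image of the intersection of a standard cone with an affine subspace. We call $\psi$ *conic* if the epigraph of $\Psi|_{\mathcal F}$ is representable for every SDO problem. The cone may depend on the problem.

A *barrier term* is a convex nonincreasing $C^1$ function $\beta$ on $(0,\infty)$. Its *linear coefficient* is $\ell=-\lim_{t\to\infty}\beta'(t)\ge0$. The answer to our question involves the condition

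$$\psi(t)=\kappa t^2+\beta(t)\ \text{ with $\beta$ a barrier term},\qquad \Big|\beta'(t)+\frac ct\Big|\le\ell\quad(t>0), \tag{2}$$

for some $\kappa\in\mathbb R$ and $c\ge0$.

**Theorem 1.1.** *Every conic kernel satisfies (2). For kernels of the form $\kappa t^2+\beta$ with $\beta$ a barrier term, (2) already follows from representability on one explicit problem of order 11.*

**Theorem 1.2.** *Let $c,R>0$. Let $\gamma$ be a semialgebraic $C^2$ function on $[0,R]$ with $\gamma'(0)=0$ and $t^2\gamma''(t)<c$. Put $\ell=c/R+\gamma'(R)$ and*

$$\beta(t)=\begin{cases}-c\log t-\gamma(t),&0<t\le R,\\ \beta(R)-\ell(t-R),&t>R.\end{cases} \tag{3}$$

*If $\max|\gamma'|<\ell$, then $\kappa t^2+\beta$ is conic for every $\kappa$, and semidefinite and exponential cones suffice. If $\max|\gamma'|>\ell$, then it is not conic.*

**Theorem 1.3.** *A kernel satisfies (2) if and only if it is a limit of conic kernels, locally uniformly together with first derivatives. The approximating kernels can be chosen real-analytic, and normalized if the limit is normalized.*

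So the linear coefficient measures how far the barrier may depart from a logarithm. The passage to limits in Theorem 1.3 cannot be omitted. Conic kernels are piecewise $C^2$ (see Section 2.2), while (2) imposes no such regularity.

Let us compare with earlier work. For spectral functions of one matrix, semidefinite representations carry over from the scalar case [4]. For two matrices, Fawzi and Saunderson [5] represent Lieb's functions with rational exponents and recall the formula for the fidelity. Scheiderer [6] found the first convex semialgebraic sets without semidefinite representations, using sums of squares. Bodirsky, Kummer and Thom [7] treated the copositive cone, and Nishijima [8] extended this to symmetric cones. These obstructions concern semidefinite cones alone. Such cones cannot even model the logarithm, so our question requires an obstruction that also covers exponential cones. We know of no published representation of $\Psi$ for kernels other than $\kappa t^2-\ell t-c\log t$, up to constants.

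Several of our tools are borrowed.

- The convexity of $\Psi$ rests on a trace inequality for symplectic eigenvalues [9]. The joint convexity of the term coming from $t^{-p}$ is known; see [10].
- Lemma 3.4 is a unipotent counterpart of the argument with diagonal scalings in [7]. Its invariant limit is an elementary instance of the invariant types in [11].
- The proof of Theorem 1.2 glues local representations, as Helton and Nie do [12]. It uses the cone factorizations of [13], and repeated square roots for the logarithm as in [14].

Section 2 collects preliminaries. Section 3 studies the barrier function and proves Theorem 1.1. Section 4 constructs the representations, proves Theorems 1.2 and 1.3, and gives examples. Section 5 concludes.

We write $\mathbf S^n_{++}$ for the positive definite matrices of order $n$ and $I$ for the identity. The Frobenius (or Euclidean), trace and operator norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm op}$. The singular values of $T$ are $\sigma_i(T)$.

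## 2. Preliminaries

### 2.1. Scaling of primal-dual pairs.

For $z=(X,S)\in(\mathbf S^n_{++})^2$, let $v_1(z)\le\dots\le v_n(z)$ be the square roots of the eigenvalues of $XS$. They are invariant under the action

$$G\cdot(X,S)=(GXG^T,\ G^{-T}SG^{-1}),\qquad G\in GL_n(\mathbb R).$$

By Nesterov–Todd scaling, every pair has the form $G\cdot(V,V)$ with $V=\operatorname{diag}(v_1,\dots,v_n)$. We call $\omega=(G,V)$ a *base point*.

The next lemma is a special case of the trace inequality in [9].

**Lemma 2.1.** *If $H=\operatorname{diag}(h_1,\dots,h_n)$ with $h_1\ge\dots\ge h_n\ge0$, then $H\bullet(X+S)\ge2\sum_ih_iv_i(X,S)$.*

*Proof.* Let the subscript $k$ denote a leading $k\times k$ block. The $v_i^2$ are the min-max values of $x^TXx/x^TS^{-1}x$, and $(S^{-1})_k\succeq(S_k)^{-1}$. Hence $v_i(X_k,S_k)\ge v_i(X,S)$ for $i\le k$. It follows that

$$\operatorname{tr}(X_k+S_k)\ge2\|S_k^{1/2}X_k^{1/2}\|_1\ge2\sum_{i\le k}v_i(X,S).$$

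Multiply by $h_k-h_{k+1}$, with $h_{n+1}=0$, and sum over $k$. □

We use two further matrix facts [15]. The first is Mirsky's inequality $\sum_i|\sigma_i(T)-\sigma_i(T')|\le\|T-T'\|_1$. The second is that $\sum_if(\sigma_i(T))$ is convex in $T$ when $f$ is even and convex.

### 2.2. Representable and definable sets.

Representability is preserved by finite intersections, Minkowski sums, and affine images and preimages. The cone $\mathbf S^n_{++}$, trace-norm and operator-norm balls, and the epigraph of $-\log\det$ are representable.

Every convex semialgebraic subset of the plane has a semidefinite representation [16]. By [4, Section 4.2], so does the epigraph of $\sum_if(\sigma_i(T))$ on $\{\|T\|_{\rm op}\le R\}$, whenever $f$ is even, convex and semialgebraic on $[-R,R]$.

The following facts are standard; compare [12, 13].

**Lemma 2.2.** *Let $K=\prod_jK_j$ be a standard cone.*

*a) Let $\mathcal E=\pi(K\cap\mathcal L)\neq\emptyset$, with $\pi$ and $\mathcal L$ affine, and let $\Lambda$ be affine and nonnegative on $\mathcal E$. Then*

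$$\Lambda(\pi\mathbf a)=\mathbf b_0+\sum_j\langle\mathbf a_j,\mathbf b_j\rangle\qquad(\mathbf a\in K\cap\mathcal L),$$

*where every term is nonnegative on $K\cap\mathcal L$, and $\mathbf b_j\succeq0$ for the semidefinite factors.*

*b) Suppose that affine functions $\Lambda_\omega$ satisfy $\Lambda_\omega(x)=\langle\mathbf a(x),\mathbf b(\omega)\rangle$ for all $\omega$ and all $x$ in a set $\mathcal G$, with $\mathbf a(x)\in K$ and $\mathbf b(\omega)\in K^*$. Then $\mathcal G$ lies in a representable set on which every $\Lambda_\omega$ is nonnegative.*

*c) A finite union of representable sets lies in a representable subset of its closed convex hull.*

*Proof.* a) The smallest face of $K$ containing $K\cap\mathcal L$ is a product of faces, and $\mathcal L$ meets its relative interior. Apply conic duality in the span of this face. A face of a semidefinite cone is self-dual in its span, which gives $\mathbf b_j\succeq0$.

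b) The equations $\Lambda_\omega(x)=\langle\mathbf a,\mathbf b(\omega)\rangle$ define an affine subspace of pairs $(x,\mathbf a)$. Impose $\mathbf a\in K$ and project onto $x$.

c) Write the nonempty sets as $\{F_i\mathbf a+f_i:\mathbf a\in K^{(i)},\ E_i\mathbf a=e_i\}$. Take all points $\sum_i(F_i\mathbf a_i+\lambda_if_i)$ with $\mathbf a_i\in K^{(i)}$, $E_i\mathbf a_i=\lambda_ie_i$, $\lambda\ge0$ and $\sum_i\lambda_i=1$. A term with $\lambda_i=0$ is a recession direction of the $i$th set. □

"Definable" means definable, with real parameters, in the real field with exponentiation. Representable sets are definable. This structure is o-minimal [17], which has the following consequences [18].

- Definable functions are Borel. In one variable they are piecewise $C^2$ and monotone, with finitely many pieces.
- An eventually bounded definable function of $\theta$ has a limit as $\theta\to\infty$. The limit is definable in the remaining variables.
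- An element of each member of a definable family of nonempty sets can be chosen definably.

The problem of order one with constraint $X=1$ shows that conic kernels are definable.

## 3. Properties of the Kernel Function and the Barrier Function

### 3.1. Convexity.

For a barrier term $\beta$, put $h=-\beta'$ and define $\Phi(z)=\sum_i\beta(v_i(z))$ on $(\mathbf S^n_{++})^2$. To a base point $\omega=(G,V)$ we attach

$$P=G^{-T}h(V)G^{-1},\qquad Q=Gh(V)G^T,$$

$$\Lambda_\omega(X,S,t)=t+\tfrac12(P\bullet X+Q\bullet S)-\sum_i\big(\beta(v_i)+v_ih(v_i)\big). \tag{4}$$

**Lemma 3.1.** *We have $\Lambda_\omega(z,\Phi(z))\ge0$, with equality at $z=G\cdot(V,V)$. Hence $\Phi$ is convex, and its epigraph is given by $X,S\succ0$ and the inequalities $\Lambda_\omega\ge0$.*

*Proof.* By invariance we may take $G=I$. Put $v_i'=v_i(z)$. Lemma 2.1 gives

$$\Lambda_\omega(z,\Phi(z))\ge\sum_i\big(\beta(v'_i)-\beta(v_i)-\beta'(v_i)(v'_i-v_i)\big)\ge0.$$

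The equality case is immediate. □

**Proposition 3.2.** *The function $\Psi|_{\mathcal F}$ is convex for every SDO problem if and only if $\psi=\kappa t^2+\beta$ with $\beta$ a barrier term. In that case, if the epigraph of $\Phi$ is representable for every $n$, then $\psi$ is conic.*

*Proof.* If $\psi$ has this form, then $\Psi=\kappa X\bullet S+\Phi$, and $X\bullet S=C\bullet X-b^Ty$ is affine on $\mathcal F$. This proves sufficiency and the last assertion.

Conversely, fix $u,v>0$. Take $m=1$, $A_1=\operatorname{diag}(1,-1)$, $b_1=u-v$ and $C=\operatorname{diag}(u,v)$. For small $|t|$, the pair $X=\operatorname{diag}(u+t,v+t)$, $S=\operatorname{diag}(u+t,v-t)$ lies in $\mathcal F$. Convexity along this segment gives

$$\psi(u+t)+\psi(u-t)-2\psi(u)\ge2\psi(v)-2\psi\big(\sqrt{v^2-t^2}\big)=t^2\psi'(v)/v+o(t^2).$$

By Schwarz's criterion on symmetric second derivatives, $\psi(t)-t^2\psi'(v)/(2v)$ is convex in $t$ for every $v$. Hence $\kappa=\sup_v\psi'(v)/(2v)$ is finite, and $\psi-\kappa t^2$ is convex and nonincreasing. □

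The decomposition is unique, because $\kappa=\lim_{t\to\infty}\psi(t)/t^2$.

The linear term is modelled by the cone

$$\mathcal C_\ell=\Big\{(X,S,t):\ \begin{pmatrix}X&Y\\Y^T&S\end{pmatrix}\succeq0\ \text{ and }\ t\ge-\ell\operatorname{tr}Y\ \text{ for some }Y\Big\}.$$

**Lemma 3.3.** *Let $\beta$ have linear coefficient $\ell$. The linear part of every $\Lambda_\omega$ is nonnegative on $\mathcal C_\ell$. Moreover, $(G\cdot(U,U),t)\in\mathcal C_\ell$ whenever $U\succeq0$ and $t\ge-\ell\operatorname{tr}U$.*

*Proof.* Since $h\ge\ell$, on $\mathcal C_\ell$ we have

$$P\bullet X+Q\bullet S\ge\ell\operatorname{tr}(G^{-1}XG^{-T}+G^TSG)\ge2\ell\operatorname{tr}(G^{-1}YG)=2\ell\operatorname{tr}Y.$$

For the second assertion take $Y=GUG^{-1}$. □

In particular, $\Phi$ has a representable epigraph when $\beta=-\ell t$. Adding $-\frac c2(\log\det X+\log\det S)$ gives the same conclusion for $\beta=-\ell t-c\log t$ with $c\ge0$.

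### 3.2. A sum-of-squares obstruction.

Let $\mathcal N$ be the group of lower triangular matrices with unit diagonal. A function $f(g,x)$ has *rank at most $r$* if all determinants $\det[f(g_i,x_j)]$ of order $r+1$ vanish. Pointwise limits preserve this property.

**Lemma 3.4.** *Let $s$ be a polynomial on $\mathcal N$, and suppose that*

$$s(g^{-1}x)=\sum_if_i(g,x)^2+\sum_jk_j(g,x)\qquad(g,x\in\mathcal N).$$

*Assume that the sums are finite, that the $f_i$ are definable of finite rank, and that the $k_j$ are definable, nonnegative and of rank at most 3. Then $s$ is a sum of squares of polynomials.*

*Proof.* List the entries of $g$ below the diagonal as $g_1,\dots,g_d$, in order of nondecreasing distance from the diagonal. For a bounded definable function $F$ on $\mathcal N$, put

$$\operatorname{LIM}_gF(g)=\lim_{g_1\to\infty}\cdots\lim_{g_d\to\infty}F(g).$$

This operation preserves sums, products and inequalities. For fixed $x$, the $i$th coordinate of $gx$ is $g_i$ plus a function of $g_1,\dots,g_{i-1}$. Taking the limits one at a time therefore gives $\operatorname{LIM}_gF(gx)=\operatorname{LIM}_gF(g)$.

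Let $f$ be one of the $f_i$ or $k_j$, of rank at most $r$. Since $|f(g,gx)|\le1+s(x)$, the function

$$\hat f(x)=\operatorname{LIM}_gf(g,gx)$$

exists, is definable, and has polynomial growth. By invariance, $\hat f(u^{-1}x)=\operatorname{LIM}_gf(gu,gx)$. Hence the left translates of $\hat f$ span a space $\mathcal W$ of dimension at most $r$.

The representation $(\varpi(u)w)(x)=w(u^{-1}x)$ on $\mathcal W$ has definable matrix entries. It is a Borel homomorphism of Lie groups, so it is smooth. Let $Y$ be strictly lower triangular, and let $w\in\mathcal W+i\mathcal W$ be an eigenvector of $d\varpi(Y)$ with eigenvalue $\lambda$. Then

$$w(e^{-tY}x)=e^{\lambda t}w(x)\qquad(t\in\mathbb R).$$

Polynomial growth forces $\operatorname{Re}\lambda=0$. Definability forces $\operatorname{Im}\lambda=0$, because a definable function cannot oscillate forever. Thus $d\varpi(Y)^r=0$ for all $Y$, and

$$\hat f(e^Y)=\big(e^{-d\varpi(Y)}\hat f\big)(I)$$

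is a polynomial in $Y$ of degree less than $r$.

In particular, each $\hat k_j(e^Y)$ is a nonnegative polynomial of degree at most two, and hence a sum of squares. The logarithm is a polynomial map on $\mathcal N$. The identity $s=\sum\hat f_i^2+\sum\hat k_j$ now proves the lemma. □

Next take $n=5$ and the orthonormal basis

$$u_1=\frac{e_3-e_2}{\sqrt2},\quad u_2=\frac{e_1+e_5}{\sqrt2},\quad u_3=\frac{e_2+e_3}{\sqrt2},\quad u_4=\frac{e_1-e_5}{\sqrt2},\quad u_5=e_4.$$

For $v_i>0$ and $h_i\ge0$, in any order, put $V=\sum v_iu_iu_i^T$, $H=\sum h_iu_iu_i^T$ and

$$s(G)=H\bullet\big(GVG^T+G^{-T}VG^{-1}-2V\big),\qquad G\in\mathcal N. \tag{5}$$

**Lemma 3.5.** *If $s$ is a sum of squares of polynomials, then*

$$h_2v_2-h_4v_4\le h_3(v_2+v_4)+v_1(h_2+h_4). \tag{6}$$

*Proof.* In this proof $a,b,c,d,y$ are indeterminates and the $E_{ij}$ are matrix units. Put

$$(m_1,\dots,m_9)=(a,\ y,\ ab,\ cd,\ b,\ c,\ d,\ bc,\ ay+abcd),$$

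$$Y=aE_{21}+2bE_{32}+2cE_{43}+dE_{54}-yE_{52},$$

$$Z=abE_{31}+2bcE_{42}+cdE_{53}-\tfrac12m_9E_{51}.$$

Multiplication shows that $YZ=ZY$ and $Y^2=2Z+Z^2$. Hence $G=I+Z+Y$ has inverse $I+Z-Y$.

The entries $(1,3)$, $(2,4)$ and $(3,5)$ of $HV$ vanish, and its entry $(1,5)$ is $(h_2v_2-h_4v_4)/2$. Therefore

$$s(G)=\|H^{1/2}(Z+Y)V^{1/2}\|^2+\|H^{1/2}(Z-Y)^TV^{1/2}\|^2-(h_2v_2-h_4v_4)m_9. \tag{7}$$

Suppose that $s(G)=\sum_rf_r^2$. We claim that each $f_r$ lies in $\mathcal M=\operatorname{span}(m_1,\dots,m_9)$. Since $m_9=m_1m_2+m_3m_4$, every monomial in (7) is a product of two of the ten monomials $m_1,\dots,m_8,ay,abcd$. The Newton polytope of $f_r$ lies in half that of $s(G)$ [19]. The exponents of the ten monomials are vertices of the unit cube, so their convex hull contains no other lattice point. Thus $f_r$ is a combination of these ten monomials.

Along $b=c=1$, $a=d=t$, $y=-t$, every $m_i$ is $O(t)$ as $t\to\infty$. Hence $f_r=O(t)$ there. It follows that $ay$ and $abcd$ have equal coefficients in $f_r$, which proves the claim.

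Define a linear functional $\mathcal I$ on polynomials as follows. It takes the value $1$ on

$$a^2,\ y^2,\ a^2b^2,\ c^2d^2,\ ay,\ a^2b,\ acd,\ aby,\ cdy,\ abcd,$$

the value $-1$ on $ab^2cd$, and the value $0$ on all other monomials.

Then $\mathcal I(m_im_j)=1$ for $i,j\le4$. Among the remaining products, only $m_5m_9=aby+ab^2cd$ contains a listed monomial, and its value is $0$. Consequently $\mathcal I(ff')=\chi(f)\chi(f')$ for $f,f'\in\mathcal M$, where $\chi$ is linear with $\chi(m_i)=1$ for $i\le4$ and $\chi(m_i)=0$ otherwise. In particular, $\mathcal I(s(G))\ge0$.

Applying $\chi$ entrywise gives

$$\chi(Z+Y)=u_3(u_2+u_4)^T+(u_2-u_4)u_1^T,$$

$$\chi(Z-Y)^T=u_3(u_2-u_4)^T+(u_2+u_4)u_1^T.$$

So $\mathcal I$ maps each squared norm in (7) to the right side of (6). Since $\mathcal I(m_9)=2$, inequality (6) follows. □

### 3.3. The necessary condition.

We use matrices of order 11 whose diagonal blocks $X^{(1)},X^{(2)},x$ have orders $5,5,1$. Consider

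$$\min\{\operatorname{tr}X^{(2)}+x:\ X^{(1)}+X^{(2)}=xI,\ X\succeq0\}. \tag{8}$$

The dual slacks are the matrices $\operatorname{diag}(Y,I+Y,1-\operatorname{tr}Y)$ with $Y$ symmetric. Both problems are strictly feasible.

*Proof of Theorem 1.1.* Representable sets are convex. By Proposition 3.2 we may therefore assume that $\psi=\kappa t^2+\beta$ with $\beta$ a barrier term. Suppose that the epigraph $\mathcal E$ of $\Psi|_{\mathcal F}$ is representable for (8).

For $z=(X,S)\in(\mathbf S^5_{++})^2$ and large $\theta$, the pair

$$\iota_\theta z=\Big(\operatorname{diag}(\theta X,\ \theta^2I-\theta X,\ \theta^2),\ \operatorname{diag}\big(\tfrac1\theta S,\ I+\tfrac1\theta S,\ 1-\tfrac1\theta\operatorname{tr}S\big)\Big)$$

lies in $\mathcal F$. Its duality gap is $6\theta^2-\theta\operatorname{tr}X$.

Five of its scaled eigenvalues are the $v_i(z)$. The other six, say $w_i$, satisfy $w_i=\theta+O(1)$ and $\sum w_i^2=6\theta^2-\theta\operatorname{tr}X-X\bullet S$. Hence $\sum(w_i-\theta)\to-\frac12\operatorname{tr}X$. Since $\beta'\to-\ell$ at infinity, the convex functions

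$$F_\theta(z)=\Psi(\iota_\theta z)-\kappa(6\theta^2-\theta\operatorname{tr}X)-6\beta(\theta)-\tfrac\ell2\operatorname{tr}X$$

converge pointwise to $\Phi(z)$.

Choose distinct $v_1,\dots,v_5>0$ and put $h_i=h(v_i)$. With $V$ and $s$ as in (5), let $z_g=g\cdot(V,V)$ for $g\in\mathcal N$. The eigenvalues are simple, so $\Phi$ is differentiable at $z_g$. Its tangent plane there is the one given by Lemma 3.1.

Choose, definably in $(\theta,g)$, an affine minorant $\alpha_{\theta,g}$ of $\Psi|_{\mathcal F}$ that touches at $\iota_\theta z_g$. It induces a subgradient of $F_\theta$ at $z_g$. These subgradients converge to $\nabla\Phi(z_g)$ [20, Theorem 24.5]. Therefore

$$\lim_{\theta\to\infty}\big(\Psi-\alpha_{\theta,g}\big)(\iota_\theta z_x)=\tfrac12s(g^{-1}x)\qquad(g,x\in\mathcal N). \tag{9}$$

Apply Lemma 2.2(a) to the affine function $t-\alpha_{\theta,g}$. Choose $\mathbf b$ definably in $(\theta,g)$, and choose a lift $\mathbf a$ of $(\iota_\theta z_x,\Psi(\iota_\theta z_x))$ definably in $(\theta,x)$.

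A semidefinite factor contributes $\|\mathbf a_j^{1/2}\mathbf b_j^{1/2}\|^2$. This is a sum of squares of functions of $(g,x)$ whose number and rank are bounded independently of $\theta$. Every other term is nonnegative and has rank at most 3. By (9), all these functions stay bounded as $\theta\to\infty$, so they have definable limits. Lemma 3.4 shows that $s$ is a sum of squares, and Lemma 3.5 gives (6).

Let $v_1\to0$ and $v_3\to\infty$ in (6). We obtain

$$th(t)-\ell t\le uh(u)+\ell u\qquad(t,u>0),$$

the case $t=u$ being trivial. Let $c$ be the supremum of the left side. Then $0\le c<\infty$ and $|th(t)-c|\le\ell t$, which is (2). □

## 4. Construction of Conic Representations

### 4.1. Reduction and basic estimates.

Let $\beta$ be a barrier term that is affine on $[R,\infty)$. Put $\mathcal Z=\{z:v_n(z)\le R\}$, and let $\Omega$ be the set of base points with $V\preceq RI$.

**Lemma 4.1.** *Suppose that a representable set $\mathcal C$ contains $(z,\Phi(z))$ for all $z\in\mathcal Z$, and that $\Lambda_\omega\ge0$ on $\mathcal C$ for all $\omega\in\Omega$. Then the epigraph of $\Phi$ is $(\mathcal C+\mathcal C_\ell)\cap\{X,S\succ0\}$.*

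*Proof.* Split $V=\min(V,R)+U$, with the minimum taken along the diagonal. By Lemma 3.3, the epigraph lies in $\mathcal C+\mathcal C_\ell$.

The functions $h$ and $\beta+th$ are constant on $[R,\infty)$. So replacing $V$ by $\min(V,R)$ does not change (4), and every $\Lambda_\omega$ is nonnegative on $\mathcal C$. Lemmas 3.3 and 3.1 give the reverse inclusion. □

Until the end of Section 4.3 we assume the hypotheses of Theorem 1.2, with $\max|\gamma'|<\ell$. Then $\beta$ is a barrier term with $\ell>0$. After scaling, $c=1$.

Extend $\gamma$ to $[0,R']$, with $R'>R$, by its second-order Taylor polynomial at $R$. Choose $R'$ so close to $R$ that

$$t^2\gamma''<1,\qquad 1+t\gamma'>0,\qquad|\gamma'|\le\ell'<\ell\qquad\text{on }[0,R'], \tag{10}$$

for some constant $\ell'$.

Let $\tilde\beta$ equal $-\log t-\gamma$ on $(0,R']$ and continue along its tangent. Let $\tilde\Phi$ be the corresponding function of $z$. We have $\tilde\Phi=\Phi$ on $\mathcal Z$, and the two functions give the same $\Lambda_\omega$ for $\omega\in\Omega$.

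For $t>R'$ put $\gamma=-\tilde\beta-\log t$, and extend $\gamma$ evenly to $\mathbb R$. Then $\gamma$ is $C^2$ on $[-R',R']$, and $\gamma'\ge-\ell'$ on $(0,\infty)$. Put $\Gamma(T)=\sum_i\gamma(\sigma_i(T))$. Mirsky's inequality gives

$$\Gamma(T)-\Gamma(T')\ge-\ell'\|T-T'\|_1\qquad\text{whenever }\|T'\|_{\rm op}\le R'. \tag{11}$$

Write $X=LL^T$ and $S=MM^T$ with lower triangular Cholesky factors, and put $T=M^TL$. The singular values of $T$ are the $v_i(z)$. Hence

$$\tilde\Phi(z)=-\sum_i\log(L_{ii}M_{ii})-\Gamma(T).$$

For $\omega\in\Omega$, let $L_0,M_0,T_0$ be the matrices belonging to $G\cdot(V,V)$. For a pair $\delta=(\delta_L,\delta_M)$ of lower triangular matrices, define

$$|\delta|^2=P\bullet\delta_L\delta_L^T+Q\bullet\delta_M\delta_M^T,\qquad e(\delta)=\delta_M^T\delta_L,\qquad\mathcal A\delta=M_0^T\delta_L+\delta_M^TL_0.$$

Let $\xi(\delta)\in\mathbb R^{2n}$ list the diagonal entries of $L_0^{-1}\delta_L$ and $M_0^{-1}\delta_M$.

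**All constants below, including those implied by $O(\cdot)$, are independent of $\omega\in\Omega$.** They may depend on $n$ and $\beta$.

Since $h\ge\ell$,

$$\|e(\delta)\|_1\le\|G^T\delta_M\|\,\|G^{-1}\delta_L\|\le\frac{|\delta|^2}{2\ell}. \tag{12}$$

On $(0,R]$, the function $th(t)$ lies between two positive constants. So $|\delta|^2$ is comparable with

$$|\delta|_0^2=\|L_0^{-1}\delta_L\|^2+\|M_0^{-1}\delta_M\|^2.$$

Also $\mathcal A\delta=T_0L_0^{-1}\delta_L+(M_0^{-1}\delta_M)^TT_0$. Thus both $\mathcal A\delta$ and $\xi(\delta)$ are $O(|\delta|)$.

We write $\phi(x)=x-1-\log x$. For a differentiable function $F$ of a matrix, put

$$B_F=F(T)-F(T_0)-\langle\nabla F(T_0),T-T_0\rangle.$$

**Lemma 4.2.** *Put $q(\delta)=\frac12|\delta|^2-\langle\nabla\Gamma(T_0),e(\delta)\rangle$. For any pair $z$, with $\delta=(L-L_0,M-M_0)$, we have*

$$\Lambda_\omega(z,\tilde\Phi(z))=q(\delta)+\sum_i\phi(1+\xi_i(\delta))-B_\Gamma. \tag{13}$$

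*There is $a>0$ such that $q(\delta)\ge a|\delta|^2$ for all $\delta$, and*

$$\Lambda_\omega(z,\tilde\Phi(z))\ge a|\delta|^2\qquad\text{if }v_n(z)\le R'. \tag{14}$$

*Proof.* We have $T-T_0=\mathcal A\delta+e(\delta)$. Expanding shows that the two sides of (13) differ by a linear function of $\delta$. The left side is nonnegative, and the right side is $o(|\delta|)$ near $0$. So this linear function vanishes.

By (11), $\|\nabla\Gamma(T_0)\|_{\rm op}\le\ell'$. Then (12) gives $q(\delta)\ge\frac12(1-\ell'/\ell)|\delta|^2$.

By (10), $\tilde\beta+\varepsilon\log t$ is convex and nonincreasing on $(0,R']$ for some $\varepsilon>0$. Continue it along its tangent and apply Lemma 3.1. For $v_n(z)\le R'$, it follows that $\Lambda_\omega(z,\tilde\Phi(z))$ is at least $\varepsilon$ times the corresponding quantity for the barrier term $-\log t$. That quantity is $\frac12|\delta|_0^2+\sum_i\phi(1+\xi_i)$, which proves (14). □

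### 4.2. Nearby base points.

**Lemma 4.3.** *There is $\eta>0$ with the following property. For every matrix $T_*$ there is a representable set $\mathcal C'$ such that*

- *$(z,\Phi(z))\in\mathcal C'$ whenever $z\in\mathcal Z$ and $\|T-T_*\|_1\le\eta/2$;*
- *$\Lambda_\omega\ge0$ on $\mathcal C'$ whenever $\omega\in\Omega$ and $\|T_0-T_*\|_1\le\eta/2$.*

*Proof.* We bring (13) into the form required by Lemma 2.2(b). Put $\tau=T-T_0$.

*Step 1: replacing $\Gamma$ by a polynomial.* Choose $\nu>0$ with $\frac\nu2\|\mathcal A\delta\|^2\le\frac a4|\delta|^2$ for all $\delta$. Choose an even polynomial $\gamma_1$ such that $\gamma_2=\gamma_1-\gamma$ satisfies $0\le\gamma_2''\le\nu$ on $[-R',R']$. Write $\Gamma=\Gamma_1-\Gamma_2$ accordingly.

Both $\Gamma_2$ and $\frac\nu2\|T\|^2-\Gamma_2$ are convex on $\{\|T\|_{\rm op}\le R'\}$. Hence $0\le B_{\Gamma_2}\le\frac\nu2\|\tau\|^2$ there. Since $\Gamma_1$ is a polynomial in $T$,

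$$B_{\Gamma_1}=\mathcal Q(\tau)+\mathcal R(\tau),$$

where $\mathcal Q$ is a quadratic form and $\mathcal R$ has only terms of degree at least three. Their coefficients are bounded functions of $T_0$.

Let $\delta$ tend to zero along a line in (13) and (14). The second-order terms give

$$q(\delta)+\tfrac12\|\xi(\delta)\|^2-\mathcal Q(\mathcal A\delta)\ge\tfrac34a|\delta|^2. \tag{15}$$

*Step 2: extracting squares from the logarithm.* Choose $J\ge1$ with $2^{-J-1}\|\xi(\delta)\|^2\le\frac a4|\delta|^2$ for all $\delta$. Put $\xi^0=\xi(\delta)$ and $\xi^j_i=(1+\xi^0_i)^{2^{-j}}-1$. Iterating $\phi(x)=(\sqrt x-1)^2+2\phi(\sqrt x)$ gives

$$\sum_i\phi(1+\xi^0_i)=\sum_{j=1}^J2^{j-1}\|\xi^j\|^2+2^J\sum_i\phi(1+\xi^J_i).$$

Let $w=(\delta,\xi^1,\dots,\xi^J)$ and $|w|^2=|\delta|^2+\sum_{j\ge1}\|\xi^j\|^2$. With squares of vectors taken entrywise, define

$$\hat q(w)=q(\delta)+\sum_{j=1}^J2^{j-1}\|\xi^j\|^2,$$

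$$r(w,\tau)=\big(\tau-\mathcal A\delta,\ (\xi^{j-1}-2\xi^j)_{j=1}^J\big),\qquad\hat e(w)=\big(e(\delta),\ ((\xi^j)^2)_{j=1}^J\big).$$

The values of $(w,\tau)$ that come from a pair $z$ satisfy $r(w,\tau)=\hat e(w)$.

*Step 3: choosing a multiplier.* In this step $w$ and $\tau$ are free variables. On the subspace $r=0$ we have $\tau=\mathcal A\delta$ and $\xi^j=2^{-j}\xi(\delta)$. By (15) and the choice of $J$, we get $\hat q-\mathcal Q\ge\frac a2|\delta|^2$ there.

The linear map $(w,\tau)\mapsto(\delta,r)$ is invertible, and both it and its inverse are uniformly bounded. So there are $N_1,a_1>0$ with

$$\hat q(w)-\mathcal Q(\tau)+N_1\|r(w,\tau)\|^2\ge a_1\|\tau\|^2\qquad\text{for all }w,\tau.$$

Let $w_*$ minimize $\hat q(w)+N_1\|r(w,\tau)\|^2$ over $w$, and put $\lambda(\tau)=2N_1r(w_*,\tau)$. Both are linear in $\tau$. Comparison with $w=0$ shows that both are $O(\|\tau\|)$.

The point $w_*$ is also stationary for $\hat q(w)+\langle\lambda(\tau),r(w,\tau)\rangle$. Therefore the quadratic form

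$$W(w,\tau)=\hat q(w)+\langle\lambda(\tau),r(w,\tau)\rangle-\mathcal Q(\tau)$$

satisfies

$$W=\hat q(w-w_*)+\hat q(w_*)+2N_1\|r(w_*,\tau)\|^2-\mathcal Q(\tau)\ge\hat q(w-w_*)+a_1\|\tau\|^2.$$

Hence $W\ge a_2W_0$ for some $a_2>0$, where $W_0=|w|^2+\|\tau\|^2$.

*Step 4: absorbing the remainder.* For $z\in\mathcal Z$, identity (13) now reads

$$\Lambda_\omega(z,\Phi(z))=2^J\sum_i\phi(1+\xi^J_i)+B_{\Gamma_2}+W-\langle\lambda(\tau),\hat e(w)\rangle-\mathcal R(\tau). \tag{16}$$

The last two terms can be written as $\sum_{k=1}^{N_2}m_k(\tau)W_k(w,\tau)$. Here the $m_k$ are fixed nonconstant monomials. The $W_k$ are quadratic forms whose coefficients depend only on $\omega$, and $|W_k|\le N_3W_0$ for a constant $N_3>0$.

Put $\eta=\min\{1,a_2/(N_2N_3)\}$. Then

$$W+\sum_km_kW_k=(W-\eta N_2N_3W_0)+\frac12\sum_k\sum_\pm(\eta\pm m_k)(N_3W_0\pm W_k). \tag{17}$$

All the quadratic forms in parentheses are positive semidefinite.

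*Step 5: the factorization.* Restrict $z$ and $\omega$ as in the statement. Call a function of $(z,\omega)$ *separated* if it is a finite sum of products of a nonnegative function of $z$ and a nonnegative function of $\omega$. The functions

$$\eta\pm\tau_{ij}=\big(\tfrac\eta2\pm(T-T_*)_{ij}\big)+\big(\tfrac\eta2\mp(T_0-T_*)_{ij}\big)$$

are separated. We have $\eta^2\le\eta$ and

$$2(\eta^2\pm fg)=(\eta+f)(\eta\pm g)+(\eta-f)(\eta\mp g).$$

By induction on the degree, every $\eta\pm m_k$ is separated.

Let $\mathbf f(z)$ list the number $1$, the entries of $L,M,T$, and the powers $L_{ii}^{2^{-j}}$ and $M_{ii}^{2^{-j}}$ for $j\le J$. Then $(w,\tau)$ is linear in $\mathbf f(z)$, with coefficients depending only on $\omega$. Each positive semidefinite form in (17) is therefore $\mathbf f(z)\mathbf f(z)^T\bullet\mathbf B(\omega)$ with $\mathbf B(\omega)\succeq0$. Multiplying by separated functions, we see that (17) factors through a product of semidefinite cones.

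The term $B_{\Gamma_2}$ has such a factorization by Section 2.2 and Lemma 2.2(a), because $\gamma_2$ is even, convex and semialgebraic on $[-R',R']$.

Finally, $1+\xi_i^J=x/x_0$, where $x>0$ depends only on $z$ and $x_0>0$ only on $\omega$. We have

$$\phi(x/x_0)=\big\langle(x,1,\log x),\ (1/x_0,\ \log x_0-1,\ -1)\big\rangle.$$

The first vector lies in the exponential cone $\operatorname{cl}\{x_1\ge x_2e^{x_3/x_2},\ x_2>0\}$. The second lies in its dual, since $\phi\ge0$. Thus (16) factors through a standard cone, and Lemma 2.2(b) applies. □

### 4.3. Distant base points.

Let $(\mathsf L,\mathsf M)$ be a random pair of lower triangular matrices with finite second moments. Assume that the means $\bar L,\bar M$ have positive diagonals. Put

$$X=\mathbb E\,\mathsf L\mathsf L^T,\qquad S=\mathbb E\,\mathsf M\mathsf M^T,\qquad\hat T=\mathbb E\,\mathsf M^T\mathsf L. \tag{18}$$

The possible first and second moments of a random vector are described by one linear matrix inequality, which says that the covariance is positive semidefinite. So the set of all resulting tuples $(\bar L,\bar M,X,S,\hat T)$ is representable.

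Put $\bar z=(\bar L\bar L^T,\bar M\bar M^T)$ and $\bar T=\bar M^T\bar L$. Apply (12) to $\delta'=(\mathsf L-\bar L,\mathsf M-\bar M)$. Since $\mathbb E\,e(\delta')=\hat T-\bar T$, we obtain

$$\Lambda_\omega(X,S,t)=\Lambda_\omega(\bar z,t)+\tfrac12\mathbb E|\delta'|^2\ge\Lambda_\omega(\bar z,t)+\ell\|\hat T-\bar T\|_1. \tag{19}$$

This inequality explains condition (2). The linear term compensates for the error of the moment relaxation at rate $\ell$, which covers any perturbation of the logarithm with Lipschitz constant at most $\ell$.

**Lemma 4.4.** *Let $\eta$ be as in Lemma 4.3. There is $\rho\in(0,\eta/2]$ with the following property. For every $T_*$ with $\|T_*\|_{\rm op}\le R$ there is a representable set $\mathcal C''$ such that*

- *$(z,\Phi(z))\in\mathcal C''$ whenever $z\in\mathcal Z$ and $\|T-T_*\|_1\le\rho$;*
- *$\Lambda_\omega\ge0$ on $\mathcal C''$ whenever $\omega\in\Omega$ and $\|T_0-T_*\|_1>\eta/2$.*

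*Proof.* Let $\mathcal C''$ consist of the triples $(X,S,t)$ obtained from (18) with

$$\|\hat T-T_*\|_1\le\rho,\qquad t\ge-\sum_i\log(\bar L_{ii}\bar M_{ii})-\Gamma(T_*)-\ell\rho.$$

The first property follows from (11) by taking $(\mathsf L,\mathsf M)$ constant.

For the second, put $\Delta=\|\bar T-T_*\|_1$. By (19) and (11),

$$\begin{aligned}\Lambda_\omega(X,S,t)&\ge\Lambda_\omega(\bar z,\tilde\Phi(\bar z))+\Gamma(\bar T)-\Gamma(T_*)-\ell\rho+\ell(\Delta-\rho)\\&\ge\Lambda_\omega(\bar z,\tilde\Phi(\bar z))+(\ell-\ell')\Delta-2\ell\rho.\end{aligned}$$

The first two terms of the last line are nonnegative. It suffices to bound their sum below by a positive constant independent of $\rho$, $T_*$ and $\omega$.

Such a bound is clear when $\Delta\ge\min\{\eta/4,R'-R\}$. Otherwise $v_n(\bar z)\le R'$ and $\|\bar T-T_0\|_1\ge\eta/4$. For $\delta=(\bar L-L_0,\bar M-M_0)$ we have

$$\bar T-T_0=\mathcal A\delta+e(\delta)=O(|\delta|+|\delta|^2).$$

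So $|\delta|$ is bounded below by a positive constant, and (14) gives the required bound. □

### 4.4. The main results.

*Proof of Theorem 1.2.* Suppose first that $\max|\gamma'|<\ell$, and fix $n$. Cover the compact set $\{\|T\|_{\rm op}\le R\}$ by finitely many trace-norm balls of radius $\rho$, with centers $T_*$ in that set.

For each center, form $\mathcal C'\cap\mathcal C''$. Every $\Lambda_\omega$ with $\omega\in\Omega$ is nonnegative on each of these sets. Their union contains the graph of $\Phi$ over $\mathcal Z$. By Lemmas 2.2(c) and 4.1, the epigraph of $\Phi$ is representable, and no power cone has been used. Proposition 3.2 shows that $\kappa t^2+\beta$ is conic.

Conversely, suppose that $\kappa t^2+\beta$ is conic. By Theorem 1.1 it satisfies (2). Its behaviour at infinity shows that $\kappa$ and $\ell$ in (2) are the given ones, and its behaviour at zero does the same for $c$. Hence $\max|\gamma'|\le\ell$. □

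*Proof of Theorem 1.3.* Let conic kernels $\psi_j$ converge to $\psi$. By Theorem 1.1 they satisfy (2), with data $\kappa_j,c_j,\ell_j$ and $h_j=-\beta_j'$. These satisfy

$$\psi_j'(1)\le2\kappa_j\le\psi_j'(2)-\psi_j'(1),\qquad0\le\ell_j\le h_j(1),\qquad0\le c_j\le2h_j(1).$$

Pass to a subsequence along which $(\kappa_j,c_j,\ell_j)\to(\kappa,c,\ell_\infty)$. The function $h=2\kappa t-\psi'$ is then nonincreasing, with $h\ge\ell_\infty\ge0$ and $|h-c/t|\le\ell_\infty$. Since $\ell_\infty\le\lim_{t\to\infty}h(t)$, condition (2) holds.

Now assume (2). If $c=0$ or $\ell=0$, then $\beta$ equals $-\ell t$ or $-c\log t$ up to a constant, so $\psi$ itself is conic and analytic. Let $c,\ell>0$, and put $k=h-c/t$. We approximate $h$ in three stages.

*Smoothing.* Average $h(ut)$ over $u$ against a smooth probability density concentrated near $1$. This preserves (2), with the same $\ell$ and a nearby $c$. So we may assume that $k$ is smooth, $|k|\le\ell$ and $t^2k'\le c$.

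*Reduction to Theorem 1.2.* Fix $\varepsilon,R>0$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For small $r>0$, the function $k_r(t)=\zeta(t/r)k(t)$ satisfies

$$t^2k_r'\le c+4r\ell\max\zeta'<c+\varepsilon,\qquad|k_r|\le\ell<\frac{c+\varepsilon}R+k_r(R).$$

The last inequality holds because its right side is $h(R)+\varepsilon/R$.

Approximate the odd extension of $k_r$ in $C^1[-R,R]$ by an odd polynomial $\gamma'$. The strict inequalities persist, so Theorem 1.2 applies with $c+\varepsilon$ in place of $c$. Let $\varepsilon,r\to0$ and $R\to\infty$, with the polynomial approximation error tending to zero. The derivatives of the resulting barrier terms converge locally uniformly to $\beta'$.

*Analyticity.* Let $\beta_1$ be one of these barrier terms, with linear coefficient $\ell_1$. Let $t_1:(\ell_1,\infty)\to(0,R)$ be the inverse of $-\beta_1'$. Put $\beta_2=-\ell_1t-\varepsilon\log t$ and

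$$\beta_3(t)=\min_{0<u<t}\big(\beta_1(u)+\beta_2(t-u)\big).$$

The inverse of $-\beta_3'$ is $x\mapsto t_1(x)+\varepsilon/(x-\ell_1)$. This map is analytic, has negative derivative, and takes $(\ell_1,\infty)$ onto $(0,\infty)$. Hence $\beta_3$ is an analytic barrier term. As $\varepsilon\to0$ we have $\beta_3'\to\beta_1'$ pointwise, and so locally uniformly by monotonicity.

For a base point $(G,V)$, split $V=V_1+V_2$ at the minimizers. Then $\beta_3'(V)=\beta_1'(V_1)=\beta_2'(V_2)$. By (4),

$$\Lambda^{(3)}_{(G,V)}(x_1+x_2)=\Lambda^{(1)}_{(G,V_1)}(x_1)+\Lambda^{(2)}_{(G,V_2)}(x_2)$$

for all triples $x_1,x_2$. This identity, the splitting and Lemma 3.1 give $\operatorname{epi}\Phi_3=\operatorname{epi}\Phi_1+\operatorname{epi}\Phi_2$. So $\kappa t^2+\beta_3$ is conic.

Finally, choose the additive constants to match $\psi(1)$. If $\psi$ is normalized, use the quadratic coefficient $-\beta_3'(1)/2$, which tends to $\kappa$. □

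### 4.5. Examples.

**Example 4.5.** For the kernel (1) we have $\kappa=p+2$, $\ell=p+3$ and

$$h(t)=p+3+\frac1t+\frac p{t^{p+1}}.$$

By Proposition 3.2, $\Psi$ is convex on $\mathcal F$ for every SDO problem. Since $th(t)\to\infty$ as $t\to0$, condition (2) fails. So the epigraph of $\Psi$ is not representable on problem (8), and increasing the linear coefficient cannot repair this. If $t^{-p}$ is deleted, the inequality in (2) holds with equality for all $t$.

**Example 4.6.** Let $\psi=\kappa t^2+\beta$ be normalized, with $\beta$ a barrier term and $\ell=0$. Then (2) forces $\beta'=-c/t$. So $\psi$ is conic if and only if

$$\psi(t)=c\Big(\frac{t^2-1}2-\log t\Big),\qquad c\ge0.$$

In particular, the kernels $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ with $q>1$, studied in [2, 3], give convex barrier functions but are not conic.

**Example 4.7.** For $0<R\le1$, let $\beta_R$ equal $t^2/2-\log t$ on $(0,R]$ and continue along its tangent. It is a barrier term with $\ell=1/R-R$. We claim that

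$$\kappa t^2+\beta_R\ \text{ is conic}\iff R\le1/\sqrt2.$$

Condition (2) reads $R\le\ell$, which proves necessity.

For sufficiency, including the case of equality, a single moment relaxation is enough. Let $\mathcal C$ consist of the triples $(X,S,t)$ obtained from (18) with

$$\|\hat T\|_{\rm op}\le R,\qquad t\ge-\sum_i\log(\bar L_{ii}\bar M_{ii})+\tfrac12\|\hat T\|^2.$$

This set contains the graph of $\Phi$ over $\mathcal Z$.

Define $\Gamma$ from $\gamma=-\beta_R-\log t$, which is $\ell$-Lipschitz when $R\le\ell$. Inequality (19) uses only $h\ge\ell$, so it remains valid here. Together with Mirsky's inequality it gives

$$\Lambda_\omega(X,S,t)\ge\Lambda_\omega(\bar z,\Phi(\bar z))+\Gamma(\bar T)-\Gamma(\hat T)+\ell\|\hat T-\bar T\|_1\ge0$$

on $\mathcal C$. Lemma 4.1 yields a representation with semidefinite blocks of total order $O(n^2)$ and $2n$ exponential cones.

## 5. Conclusion

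We have determined the closure of the class of $C^1$ kernels whose barrier functions have exact semidefinite, exponential and power cone models on every strictly feasible SDO problem. After the quadratic term is removed, what remains must be convex and nonincreasing. It must also differ from a multiple of $-\log t$ by a function whose Lipschitz constant is at most the linear coefficient. The same bound emerges from two independent arguments, a sum-of-squares obstruction and a moment relaxation of the Cholesky factors.

Two questions remain open. First, we have not decided exact representability for every individual kernel satisfying (2). Theorem 1.2 requires strict inequalities, a semialgebraic perturbation, and prescribed behaviour at zero and infinity. Second, its proof uses a finite covering and gives no polynomial bound on the size of the representation. Example 4.7 shows that polynomial size is possible in some cases, including at the threshold.
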